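\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\F}{\mathcal{F}}

\title{Long-term investment in illiquid Gaussian markets\\ and the value of price history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-neutral investor trades in discrete time under instantaneous power-law price impact, starting with a record of $N$ past price increments. The increments form an arbitrary centred, non-degenerate stationary Gaussian process. We bound her optimal expected profit from above and below by one explicit expression in the variances and partial autocorrelations. The two bounds differ by a constant depending only on the impact exponent, and by a factor of about three in the horizon. For an infinite record, the order of the profit is determined by the gap between an arithmetic and a geometric mean of the spectrum. We then treat covariances comparable to $-t^{\chi}$, $-2<\chi<-1$, that do not sum to zero. If the logarithm of the spectral density is integrable, growth has a phase transition at $\chi=-3/2$ and a record is worth only a constant factor. If it is not, a record can raise the growth exponent.
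\end{abstract}

\section{Introduction}

Prices with memory, of which fractional Brownian motion (FBM) is the best known example, can offer unlimited profits when trading is free \cite{rogers}. Superlinear price impact limits these profits \cite{gr}, and one may then ask how fast they grow with the horizon $T$. Suppose that trading at speed $\phi$ costs $\lambda|\phi|^{\alpha}$, and put $q=\alpha/(\alpha-1)$. For an FBM with Hurst parameter $H\neq1/2$, the optimal expected profit was shown in \cite{gnr} to be of order $T^{1+Hq}$. That paper also covers certain long-memory and self-similar processes.

Nagy and R\'asonyi \cite{nr} obtained the same order, with $H=\chi/2+1$, for stationary Gaussian increments with negative memory. This means that the covariances are comparable to $-t^{\chi}$ for some $\chi\in(-2,-1)$, and that they sum to exactly zero. Later, Dolinsky and Greenstein \cite{dg} solved the continuous-time problem with $\alpha=2$ for general prices, in terms of conditional expectations, and compared several information flows numerically for FBM. For risk-averse investors in related models see \cite{dolinsky,gmr,hr}.

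The investor of \cite{nr} is given the whole infinite past of the price, yet the asymptotically optimal strategy found there never looks at it. Is a price history worth anything to a long-term investor, and how long does it have to be? Under the hypotheses of \cite{nr} it is worth a constant factor at most. We show that this depends on the zero-sum condition, which fails as soon as an arbitrarily small independent random walk is added to the price.

The current paper treats records of every length and all non-degenerate centred stationary Gaussian increments. Theorem \ref{main} determines the optimal profit up to constant factors in its value and in the horizon, and exhibits a strategy attaining the lower bound. Theorem \ref{spectral} gives a spectral formula for its order when the record is infinite. In Theorem \ref{negative} we return to the covariance bounds of \cite{nr}, now with a non-zero sum. The profit then has two sources. One is the decay of the covariances, which contributes as if $H$ were replaced by $\max\{2H-1/2,0\}$, with a logarithmic correction at $H=1/4$. The other is the information that past observations carry about the \emph{next single increment}. In an example with $\alpha=2$, a newcomer earns order $T\log T$, while an investor with an infinite record earns order $T^2$.

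The upper bound of \cite{nr} holds even for an investor who knows the future, so it cannot distinguish between records. We need instead two-sided estimates for forecasts over a finite horizon from a finite past. Here the closest earlier work is that of Bessonov and Denisov. In \cite{bd1} they compare the logarithm of the ratio of the arithmetic and geometric means of a spectral measure with the oscillation of the associated canonical system; see \cite{bd2} for this entropy function on the circle. Our quantity $\Theta$ below is a discrete, truncated form of their oscillation sum, and for an infinite past our forecast estimates are essentially a discrete counterpart of their theorem. The estimates for a finite past, and the consequences for investment, appear to be new. As in \cite{nr}, prices may be negative, and we study orders of growth rather than leading constants.

\section{Market model}

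We use the model of \cite{nr}, with the amount of initial information as an extra parameter. Let $Z_t$, $t\in\mathbb{Z}$, be the increments of the price of a risky asset, and let $S_0=0$, $S_t=Z_1+\dots+Z_t$. Cash earns no interest. An investor with a \emph{record of length} $N\in\{0,1,\dots,\infty\}$ has the filtration
$$
\F^N_t:=\sigma(Z_i:\ -N<i\le t),\qquad t\ge0 .
$$
Thus $N=0$ describes a newcomer, and $N=\infty$ is the setting of \cite{nr}.

A strategy for the horizon $T$ is an $(\F^N_t)$-adapted real process $\phi=(\phi_t)_{t=0}^T$ with $\sum_{t=0}^T\phi_t=0$. Here $\phi_t$ is the number of shares bought at time $t$, so the position starts and ends at zero. Given $\alpha>1$ and $\lambda>0$, the profit is
$$
X_T(\phi):=-\sum_{t=0}^T\phi_tS_t-\lambda\sum_{t=0}^T|\phi_t|^{\alpha}.
$$
Let $\mathcal{A}_N(T)$ consist of the strategies for which the negative part of $X_T(\phi)$ is integrable. We study
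$$
u_N(T):=\sup_{\phi\in\mathcal{A}_N(T)}E[X_T(\phi)].
$$
Throughout, $q=\alpha/(\alpha-1)$, $\|\cdot\|$ is the $L^2$ norm of a random variable, and $dm=d\omega/2\pi$ on $[-\pi,\pi]$. The positive constants $c,C$ may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$ for all large values of the argument.

\section{Asymptotically optimal investment}

We begin with the standing assumption on the price.

\begin{assumption}\label{gauss}
The process $Z$ is real, centred, stationary and Gaussian. It is non-degenerate: no non-trivial finite linear combination of the $Z_t$ vanishes almost surely.
\end{assumption}

Write $r(t):=\cov(Z_0,Z_t)=\int e^{it\omega}\,d\mu(\omega)$, and let $f\,dm$ be the absolutely continuous part of the spectral measure $\mu$. Put $v(t):=\var(S_t)$ and $V(T):=\max_{t\le T}v(t)$. The size of the best forecast from $n$ observations is measured by
$$
g(n,t):=\big\|E[S_t\mid\F^n_0]\big\|,\qquad G(n,T):=\max_{0\le t\le T}g(n,t).
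$$

Our strategy is as follows. For $T\ge3$ let $\tau:=\lfloor T/3\rfloor$, and let $h\in\{1,\dots,\tau\}$ maximize $g(N+\tau,\cdot)$. With $Y_t:=E[S_{t+h}-S_t\mid\F^N_t]$, set
\begin{equation}\label{strategy}
\phi^*_t:=\xi_t-\xi_{t-h},\qquad
\xi_t:=\begin{cases}\sgn(Y_t)\left(\dfrac{|Y_t|}{2^{\alpha}\alpha\lambda}\right)^{\frac1{\alpha-1}},&0\le t\le T-h,\\[2mm] 0,&\text{otherwise.}\end{cases}
\end{equation}
In each period a new lot is opened in the direction of the forecast, and it is closed $h$ periods later. Such overlapping holdings are familiar from \cite{jt}.

Let $\gamma_k\in(-1,1)$, $k\ge1$, be the partial autocorrelations of $Z$. That is, $\gamma_k$ is the conditional correlation of $Z_0$ and $Z_k$ given $Z_1,\dots,Z_{k-1}$. Define $\ell_0:=0$ and
$$
\ell_k:=\sum_{j=1}^k\artanh\gamma_j,\qquad
\Theta(n,T):=\frac1{T^2}\sum_{\substack{0\le j<k<n\\ k-j\le T}}\sinh^2(\ell_k-\ell_j),
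$$
where $n=\infty$ is allowed. Finally, let
$$
D(N,T):=V(T)\min\{1,\Theta(N+T,T)\}.
$$
We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{gauss} hold. There are $c,C>0$, depending only on $\alpha$, such that for all $T\ge3$ and $0\le N\le\infty$,
$$
c\,\lambda^{1-q}\,T\,D(N,\lfloor T/3\rfloor)^{q/2}\le E[X_T(\phi^*)]\le u_N(T)\le C\,\lambda^{1-q}\,T\,D(N,T)^{q/2}.
$$
\end{theorem}

\begin{remark}
One cannot replace $\lfloor T/3\rfloor$ by $T$. Let $r(0)=1$ and let all partial autocorrelations vanish except $\gamma_{T-1}$. Among $Z_1,\dots,Z_T$ only the first and the last are correlated, so $u_0(T)\le C\lambda^{1-q}T$ by Lemma \ref{reduction} below. But $D(0,T)\ge T$ when $\gamma_{T-1}$ is close to $1$.
\end{remark}

For an infinite record no change of horizon is needed, and the answer can be read off from the spectrum. With $\beta:=T/(T+1)$, define
$$
P_T(\omega):=\frac{1-\beta^2}{|1-\beta e^{i\omega}|^2},\qquad
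\Delta(T):=\int P_T\,d\mu-\exp\int P_T\log f\,dm ,
$$
where $\exp(-\infty)=0$. The Poisson kernel $P_T$ is a probability density concentrated on frequencies of order $1/T$, and $\Delta(T)$ is the gap between the corresponding arithmetic and geometric means.

\begin{theorem}\label{spectral}
Let Assumption \ref{gauss} hold and let $N=\infty$. There are $c,C>0$, depending only on $\alpha$, such that for all $T\ge3$,
$$
c\,\lambda^{1-q}\,T\,(T\Delta(T))^{q/2}\le E[X_T(\phi^*)]\le u_\infty(T)\le C\,\lambda^{1-q}\,T\,(T\Delta(T))^{q/2}.
$$
\end{theorem}

Next we impose the covariance bounds of \cite{nr}, without the zero-sum condition.

\begin{assumption}\label{decay}
There are $\chi\in(-2,-1)$, $J_1,J_2<0$ and an integer $T_0\ge1$ such that $J_1t^{\chi}\le r(t)\le J_2t^{\chi}$ for $t\ge T_0$.
\end{assumption}

In this case $\mu=f\,dm$ with $f$ continuous, and $f(0)=\sum_{t\in\mathbb{Z}}r(t)\ge0$. Put
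$$
\psi(T):=\sum_{k=1}^Tk^{2\chi+2},\qquad \sigma_n^2:=\var(Z_1\mid\F_0^n),\qquad I(n):=\log\frac{r(0)}{\sigma_n^2}.
$$
The number $I(n)$ is twice the mutual information between one increment and the $n$ preceding ones. By the Kolmogorov--Szeg\H{o} formula, it increases to $I(\infty)=\log r(0)-\int\log f\,dm\in[0,\infty]$.

\begin{theorem}\label{negative}
Let Assumptions \ref{gauss} and \ref{decay} hold. The following statements are true for all large $T$, with constants and a threshold for $T$ that do not depend on $N\in\{0,1,\dots,\infty\}$.
\begin{enumerate}
\item[(i)] If $\sum_t r(t)=0$, then $E[X_T(\phi^*)]\asymp u_N(T)\asymp T^{1+(\chi/2+1)q}$.
\item[(ii)] If $\sum_t r(t)>0$, then
\begin{align*}
E[X_T(\phi^*)]&\ge c\,T\big(\psi(T)+\min\{T,\,I(N+\lfloor T/4\rfloor)\}\big)^{q/2},\\
u_N(T)&\le C\,T\big(\psi(T)+\min\{T,\,I(N+T)\}\big)^{q/2}.
\end{align*}
\end{enumerate}
\end{theorem}

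The rate in (i) is that of \cite{nr} and is included for comparison. Part (ii) and the formula for $I(\infty)$ immediately give the following.

\begin{corollary}\label{phases}
Let Assumptions \ref{gauss} and \ref{decay} hold with $\sum_t r(t)>0$. If $\log f$ is integrable then, uniformly in $N$,
$$
u_N(T)\asymp\begin{cases}T^{1+(\chi+3/2)q},&-3/2<\chi<-1,\\ T(\log T)^{q/2},&\chi=-3/2,\\ T,&-2<\chi<-3/2.\end{cases}
$$
If $\log f$ is not integrable, then $u_\infty(T)\asymp T^{1+q/2}$.
\end{corollary}

\begin{remark}
The first part covers an FBM with $H<1/2$ plus an independent Gaussian random walk, however small. Here $\chi=2H-2$, so growth is superlinear exactly when $H\ge1/4$. The same gap of $1/4$ between two Hurst parameters occurs in the equivalence theorems for mixed FBMs \cite{cheridito,vz}.
\end{remark}

\begin{remark}
In case (ii) the strategy of \cite{nr} loses money. It buys $-\sgn(S_t)|S_t|^{q-1}$ shares at each time $t\le M:=3\lfloor T/6\rfloor$ and then unwinds at constant speed. By Gaussian regression its expected profit is at most
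$$
\sum_{t=1}^{M}\left(\sup_{s>t}\frac{|\cov(S_s-S_t,S_t)|}{v(t)}-\lambda\right)E|S_t|^q .
$$
The covariance is $O(t^{\chi+2})$, whereas $v(t)\sim f(0)t$ by \eqref{basic} below. So for every $\lambda>0$ the sum is eventually below $-cT^{1+q/2}$.
\end{remark}

\begin{example}\label{example}
For $\chi\in(-2,-1)$, let $Z$ have spectral density
$$
f(\omega)=\big(1+|1-e^{i\omega}|^{-\chi-1}\big)\exp\big(-1/|\cos(\omega/2)|\big).
$$
We check at the end of the paper that Assumption \ref{decay} holds and that $I(n)\asymp\log n$. Hence, uniformly in $N$,
$$
u_N(T)\asymp T\big(\psi(T)+\min\{T,\log(N+T)\}\big)^{q/2}.
$$
Take $\alpha=2$ and $\chi\le-3/2$. With no record, or a record of length polynomial in $T$, the profit has order $T\log T$. With $N=\lfloor\exp(T^b)\rfloor$, $0<b\le1$, it has order $T^{1+b}$. With an infinite record it has order $T^2$. These long-horizon gains are caused by the zero of $f$ at the \emph{highest} frequency.
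\end{example}

\section{Proofs}

Assumption \ref{gauss} holds throughout. Note that $g(n,t)^2\le v(t)$, and that $g(n,t)$ increases to $g(\infty,t)$ as $n\to\infty$, by martingale convergence. By stationarity,
\begin{equation}\label{shift}
\big\|E[S_{s+t}-S_s\mid\F^N_s]\big\|=g(N+s,t).
\end{equation}

\subsection{General bounds for profits and forecasts}

We first reduce the investment problem to a forecasting problem. Let $K:=q^{-1}(\alpha\lambda)^{1-q}E|\zeta|^q$, where $\zeta$ is standard Gaussian.

\begin{lemma}\label{reduction}
For $T\ge3$ and $\tau=\lfloor T/3\rfloor$,
$$
2^{-q}K\,\frac T3\,G(N+\tau,\tau)^q\le E[X_T(\phi^*)]\le u_N(T)\le K\sum_{t=1}^Tg(N+T-t,t)^q .
$$
\end{lemma}

\begin{proof}
As in \cite{gnr,nr}, we use the conjugacy relation
\begin{equation}\label{conj}
\sup_x\,(xy-\lambda|x|^{\alpha})=q^{-1}(\alpha\lambda)^{1-q}|y|^q .
\end{equation}
With $\lambda/2$ in place of $\lambda$ it gives $X_T(\phi)\le C\sum_s|S_s|^q-\frac\lambda2\sum_s|\phi_s|^{\alpha}$. So each $\phi\in\mathcal{A}_N(T)$ has finite moments of order $\alpha$. Since $\sum_s\phi_s=0$,
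$$
E[X_T(\phi)]=\sum_{s=0}^TE\Big[\phi_s\,E[S_T-S_s\mid\F^N_s]-\lambda|\phi_s|^{\alpha}\Big].
$$
The conditional expectations are centred Gaussian, so \eqref{conj} and \eqref{shift} yield the upper bound.

The strategy $\phi^*$ lies in $\mathcal{A}_N(T)$. It satisfies $-\sum_s\phi^*_sS_s=\sum_s\xi_s(S_{s+h}-S_s)$ and $\sum_s|\phi^*_s|^{\alpha}\le2^{\alpha}\sum_s|\xi_s|^{\alpha}$. For $0\le s\le T-h$, the variable $\xi_s$ attains the supremum in \eqref{conj} for $y=Y_s$, with $2^{\alpha}\lambda$ in place of $\lambda$. As $\alpha(q-1)=q$,
$$
E[X_T(\phi^*)]\ge\sum_{s=0}^{T-h}E\big[\xi_sY_s-2^{\alpha}\lambda|\xi_s|^{\alpha}\big]=2^{-q}K\sum_{s=0}^{T-h}g(N+s,h)^q .
$$
At least $T/3$ terms have $s\ge\tau$, and each of these is at least $G(N+\tau,\tau)^q$.
\end{proof}

For an infinite past we combine two known devices: the comparison of partial sums with discounted sums, as in \cite{mw}, and the prediction formula for discounted sums, as in \cite{hs}.

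\begin{lemma}\label{amgm}
For $T\ge1$ we have $\frac18T\Delta(T)\le G(\infty,T)^2\le12\,T\Delta(T)$.
\end{lemma}

\begin{proof}
Let $U_s:=\sum_{k\ge1}\beta^{k-1}Z_{s+k}$, $y:=\|E[U_0\mid\F_0^\infty]\|$ and $G:=G(\infty,T)$. By \eqref{shift} and the tower property, $g(\infty,\cdot)$ is subadditive. Thus $g(\infty,t)\le(1+(t-1)/T)G$ for $t\ge1$. Since $U_0=(1-\beta)\sum_{t\ge1}\beta^{t-1}S_t$ and $\beta/(1-\beta)=T$, we get $y\le2G$. Conversely,
$$
S_t=U_0-\beta U_t+(1-\beta)\sum_{s=1}^{t-1}U_s ,
$$
and $\|E[U_s\mid\F_0^\infty]\|\le y$ for $s\ge0$. Hence $G\le3y$.

We have $\var(U_0)=(1-\beta^2)^{-1}\int P_T\,d\mu$. Recall the Wold--Kolmogorov theorem \cite[Chapter XII]{doob}. If $\log f$ is not integrable, every $Z_t$ is almost surely determined by $\F_0^\infty$. Otherwise $Z_t-E[Z_t\mid\F_0^\infty]=\sum_{i=1}^tA_{t-i}\zeta_i$, where the $\zeta_i$ are orthonormal and $A(z)=\sum_jA_jz^j$ is an outer function with $|A|^2=f$ on the circle. In that case
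$$
U_0-E[U_0\mid\F_0^\infty]=A(\beta)\sum_{i\ge1}\beta^{i-1}\zeta_i,\qquad |A(\beta)|^2=\exp\int P_T\log f\,dm .
$$
In both cases $y^2=\Delta(T)/(1-\beta^2)$. Finally, $T/2\le(1-\beta^2)^{-1}\le4T/3$.
\end{proof}

We turn to a finite past. From here to the end of Lemma \ref{upper} we normalize $r(0)=1$. This is harmless, since the inequalities in Lemmas \ref{smooth}--\ref{upper} are invariant under scaling of $Z$.

Let $F_k(s)$ be the residual of $Z_s$ after regression on $Z_{s-1},\dots,Z_{s-k}$. Let $B_k(s)$ be the residual of $Z_{s-k}$ after regression on $Z_{s-k+1},\dots,Z_s$. Both are scaled to have unit variance. The Durbin--Levinson (or Szeg\H{o}) recursion \cite{brockwell,simon} states that $\sigma_{k+1}^2=(1-\gamma_{k+1}^2)\sigma_k^2$ and
\begin{equation}\label{levinson}
F_{k+1}(s)=\frac{F_k(s)-\gamma_{k+1}B_k(s-1)}{(1-\gamma_{k+1}^2)^{1/2}},\qquad
B_{k+1}(s)=\frac{B_k(s-1)-\gamma_{k+1}F_k(s)}{(1-\gamma_{k+1}^2)^{1/2}}.
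\end{equation}
For $k,t\ge0$ define
$$
a_k(t):=\cov(S_t,B_k(0)),\qquad b_k(t):=\cov(Z_0+S_t,F_k(0)).
$$
Then
\begin{equation}\label{boundary}
a_k(0)=0,\qquad b_0(t)-a_0(t)=1,\qquad b_0(t)+a_0(t)=v(t+1)-v(t).
\end{equation}
The variables $B_0(0),\dots,B_{n-1}(0)$ form an orthonormal basis of the span of $Z_0,\dots,Z_{1-n}$, so
\begin{equation}\label{parseval}
g(n,t)^2=\sum_{k<n}a_k(t)^2 .
\end{equation}
The next lemma rewrites \eqref{levinson} as a wave equation in a layered medium. This point of view is classical, see \cite{bk}.

\begin{lemma}\label{lattice}
For $k,t\ge0$ and both choices of sign,
\begin{equation}\label{wave}
e^{\pm\ell_{k+1}}\big(b_{k+1}(t)\pm a_{k+1}(t)\big)=e^{\pm\ell_k}\big(b_k(t)\pm a_k(t+1)\big).
\end{equation}
Moreover, for $T\ge1$,
\begin{equation}\label{blue}
T^2\le v(T)\sum_{k<T}e^{-2\ell_k}.
\end{equation}
\end{lemma}

\begin{proof}
Take the covariance of \eqref{levinson}, at $s=0$, with $Z_0+S_t$. Stationarity gives $\cov(Z_0+S_t,B_k(-1))=a_k(t+1)$, and $B_{k+1}(0)$ is orthogonal to $Z_0$. Adding and subtracting the two resulting equations gives \eqref{wave}, because
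$$
(1\mp\gamma_{k+1})(1-\gamma_{k+1}^2)^{-1/2}=e^{\mp(\ell_{k+1}-\ell_k)}.
$$
By \eqref{levinson} and induction, the coefficients of the $Z_i$ in $F_k(s)$ sum to $e^{-\ell_k}$, and so do those in $B_k(s)$. Expand $Z_0+\dots+Z_{1-T}=\sum_{k<T}y_kB_k(0)$. Then $\sum_ky_k^2=v(T)$, and comparing sums of coefficients gives $T=\sum_ky_ke^{-\ell_k}$. The Cauchy--Schwarz inequality yields \eqref{blue}.
\end{proof}

We also need a smoothed version of the sequence $\ell$.

\begin{lemma}\label{smooth}
Let $1\le T\le n<\infty$ and $\Theta=\Theta(n,T)$. There are real numbers $L_0,\dots,L_{n-1}$ with
$$
\sum_{k<n}\sinh^2(L_k-\ell_k)\le2T\Theta,\quad\ \sum_{k<T}\sinh^2(L_0-\ell_k)\le2T\Theta,\quad\ \sum_{k<n-1}(L_{k+1}-L_k)^2\le\frac{8\Theta}T .
$$
Furthermore, $I(n-1)\le8T\Theta$.
\end{lemma}

\begin{proof}
Put $k':=\min\{k,n-T\}$ and $L_k:=T^{-1}\sum_{j=k'}^{k'+T-1}\ell_j$. For $0\le i<n$ let
$$
p_i:=\frac1T\sum_{0\le j<n,\ |j-i|\le T}\sinh^2(\ell_j-\ell_i),\qquad\text{so that}\qquad\sum_{i<n}p_i=2T\Theta .
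$$
By convexity of $\sinh^2$,
\begin{equation}\label{jensen}
(L_k-\ell_i)^2\le\sinh^2(L_k-\ell_i)\le p_i\qquad\text{if }k'\le i\le k'+T,\ i<n .
\end{equation}
Since $k'\le k<k'+T$, this proves the first two bounds. If $k\ge n-T$ then $L_{k+1}=L_k$. If $k<n-T$ then \eqref{jensen} gives
$$
T^2(L_{k+1}-L_k)^2=(\ell_{k+T}-\ell_k)^2\le2p_k+2p_{k+T},
$$
and the third bound follows. Finally, for $k<n-1$, again by \eqref{jensen},
$$
-\log(1-\gamma_{k+1}^2)=2\log\cosh(\ell_{k+1}-\ell_k)\le(\ell_{k+1}-\ell_k)^2\le2p_k+2p_{k+1}.
$$
The left-hand sides sum to $I(n-1)$.
\end{proof}

\subsection{Key estimates}

In the next two lemmas the constants are absolute. For the first we average \eqref{wave} over time, which produces a slowly varying sequence close to $\ell$. For the second we reverse this construction.

\begin{lemma}\label{lower}
For $1\le T\le n<\infty$ we have $V(T)\min\{1,\Theta(n,T)\}\le C\,G(n,T)^2$.
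\end{lemma}

\begin{proof}
Write $G:=G(n,T)$, $\varepsilon:=G^2/v(T)$ and $w:=v(T)/T$. For $t\le T$ we have $S_t=E[S_T\mid\F^0_t]-E[S_T-S_t\mid\F^0_t]$, so $\sqrt{V(T)}\le\sqrt{v(T)}+G$ by \eqref{shift}. If $\varepsilon>1/4$, then $V(T)\le9G^2$ and we are done. Suppose $\varepsilon\le1/4$. Then $V(T)\le\frac94v(T)$, and it suffices to prove $\Theta(n,T)\le C\varepsilon$.

Let $\bar a_k,\bar b_k$ be the averages of $a_k(t),b_k(t)$ over $0\le t<T$, and let $R_k:=a_k(T)/T$. The average of $a_k(t+1)$ is $\bar a_k+R_k$. By \eqref{parseval} and convexity,
\begin{equation}\label{norms}
\sum_{k<n}\bar a_k^2\le G^2,\qquad\sum_{k<n}(\bar a_k+R_k)^2\le G^2,\qquad\sum_{k<n}R_k^2\le G^2/T^2 .
\end{equation}
Set $x_k^{\pm}:=e^{\pm\ell_k}(\bar b_k\pm\bar a_k)$. From \eqref{boundary} and \eqref{wave},
\begin{equation}\label{averaged}
x_0^+=w,\qquad x_0^-=1,\qquad x^{\pm}_{k+1}=e^{\pm\ell_k}\big(\bar b_k\pm(\bar a_k+R_k)\big).
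\end{equation}
Hence $x^+_{k+1}x^-_{k+1}-x_k^+x_k^-=-R_k(2\bar a_k+R_k)$, and \eqref{norms} gives
$$
|x_k^+x_k^--w|\le2G^2/T=2\varepsilon w\le w/2,\qquad0\le k\le n .
$$
All these $x_k^{\pm}$ are positive. Indeed, if $x_k^{\pm}>0$ and $k<n$, then $\bar b_k>0$. The numbers $x^{\pm}_{k+1}$ have a positive product and satisfy $e^{-\ell_k}x^+_{k+1}+e^{\ell_k}x^-_{k+1}=2\bar b_k>0$, so both are positive.

We may therefore write $x_k^{\pm}=\kappa_ke^{\pm M_k}$ with $\kappa_k\ge\sqrt{w/2}$ and $M_k\in\mathbb{R}$. With $\theta_k:=M_k-\ell_k$, we have $\bar a_k=\kappa_k\sinh\theta_k$ and $\bar b_k=\kappa_k\cosh\theta_k$. In particular, $s_k:=\sinh^2\theta_k$ satisfies
\begin{equation}\label{ssum}
\sum_{k<n}s_k\le2G^2/w=2\varepsilon T .
\end{equation}
By \eqref{averaged},
$$
\kappa_k\kappa_{k+1}\sinh(M_{k+1}-M_k)=\tfrac12\big(x^+_{k+1}x_k^--x^-_{k+1}x_k^+\big)=R_k\bar b_k ,
$$
so $(M_{k+1}-M_k)^2\le(2/w)R_k^2(1+s_k)$.

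Consider a pair $0\le j<k<n$ with $k-j\le T$. By the Cauchy--Schwarz inequality, \eqref{ssum} and \eqref{norms},
\begin{equation}\label{slow}
(M_k-M_j)^2\le\frac{3T}{w}\sum_{j\le i<k}R_i^2\le3\varepsilon<1 .
\end{equation}
Now $\ell_k-\ell_j=(M_k-M_j)+(\theta_j-\theta_k)$. Applying twice the inequality
$$
\sinh^2(x+y)\le2\sinh^2x+2\sinh^2y+4\sinh^2x\,\sinh^2y ,
$$
we obtain
$$
\sinh^2(\ell_k-\ell_j)\le C\big((M_k-M_j)^2+s_j+s_k+s_js_k\big).
$$
Sum this over all such pairs. A given $i$ satisfies $j\le i<k$ for at most $T^2$ pairs, and it is an endpoint of at most $2T$ pairs. By \eqref{slow}, \eqref{norms} and \eqref{ssum},
$$
T^2\Theta(n,T)\le C\big(3\varepsilon T^2+4\varepsilon T^2+4\varepsilon^2T^2\big),
$$
which completes the proof.
\end{proof}

\begin{lemma}\label{upper}
For $1\le t\le T\le n<\infty$ we have $g(n-t,t)^2\le C\,V(T)\min\{1,\Theta(n,T)\}$.
\end{lemma}

\begin{proof}
Since $g(n-t,t)^2\le V(T)$, we may assume $\Theta:=\Theta(n,T)\le1$. Take $L_k$ from Lemma \ref{smooth} and put $\theta_k:=L_k-\ell_k$, $\delta_k:=L_{k+1}-L_k$. Define
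$$
\kappa_0:=e^{L_0},\qquad\kappa_{k+1}:=\kappa_k\frac{\cosh\theta_k}{\cosh(\theta_k+\delta_k)},\qquad k<n-1 .
$$
Using $e^{2x}\le2+4\sinh^2x$ and Lemma \ref{smooth}, we find $\kappa_0^2\sum_{k<T}e^{-2\ell_k}\le10T$. So $\kappa_0^2\le10v(T)/T$ by \eqref{blue}. Convexity of $\log\cosh$ gives
$$
\log(\kappa_{k+1}/\kappa_k)\le-\delta_k\tanh\theta_k\le|\delta_k\sinh\theta_k| .
$$
By Lemma \ref{smooth} and the Cauchy--Schwarz inequality, the right-hand sides sum to at most $4\Theta\le4$. Hence $\kappa_k^2\le Cv(T)/T$ for all $k<n$.

Now set
$$
a_k^*:=\kappa_k\sinh\theta_k,\qquad b_k^*:=\kappa_k\cosh\theta_k,\qquad
R_k:=\kappa_{k+1}\sinh(\theta_k+\delta_k)-a_k^*=\frac{\kappa_k\sinh\delta_k}{\cosh(\theta_k+\delta_k)} .
$$
As $\delta_k^2\le8$, we have $|\sinh\delta_k|\le C|\delta_k|$, and Lemma \ref{smooth} yields
\begin{equation}\label{sizes}
|a^*|^2:=\sum_{k<n}(a_k^*)^2\le Cv(T)\Theta,\qquad|R|^2:=\sum_{k<n-1}R_k^2\le Cv(T)\Theta/T^2 .
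\end{equation}
By construction, $b_0^*-a_0^*=1$ and, for $k<n-1$,
$$
e^{\pm\ell_{k+1}}(b^*_{k+1}\pm a^*_{k+1})=\kappa_{k+1}e^{\pm L_{k+1}}=e^{\pm\ell_k}\big(b_k^*\pm(a_k^*+R_k)\big).
$$
Thus $(a^*,b^*)$ is a time-independent solution of \eqref{wave}, up to the error $R$.

Let $\hat a_k(t):=a_k(t)-a_k^*$ and $\hat b_k(t):=b_k(t)-b_k^*$. Subtract the last display from \eqref{wave}, and multiply the equations for the two signs. This gives
$$
\big(\hat a_k(t+1)-R_k\big)^2=\hat a_{k+1}(t)^2+\hat b_k(t)^2-\hat b_{k+1}(t)^2 .
$$
By \eqref{boundary}, $\hat b_0(t)=\hat a_0(t)$. Summing over $k$, we get for $0\le t<T$
$$
\sum_{k<n-t-1}\big(\hat a_k(t+1)-R_k\big)^2\le\sum_{k<n-t}\hat a_k(t)^2 .
$$
So $\mathcal{E}(t):=(\sum_{k<n-t}\hat a_k(t)^2)^{1/2}$ satisfies $\mathcal{E}(t+1)\le\mathcal{E}(t)+|R|$ and $\mathcal{E}(0)=|a^*|$. By \eqref{parseval}, for $t\le T$,
$$
g(n-t,t)\le\mathcal{E}(t)+|a^*|\le2|a^*|+T|R| .
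$$
The claim follows from \eqref{sizes}.
\end{proof}

Letting $n\to\infty$ shows that Lemmas \ref{lower} and \ref{upper}, and the bound $I(n-1)\le8T\Theta(n,T)$, remain valid for $n=\infty$.

\begin{proof}[Proof of Theorem \ref{main}]
In Lemma \ref{reduction}, estimate the left-hand side by Lemma \ref{lower} with $(n,T)$ replaced by $(N+\tau,\tau)$. Estimate the right-hand side by Lemma \ref{upper} with $n=N+T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spectral}]
Since $T\le5\tau$, subadditivity gives $G(\infty,T)\le5G(\infty,\tau)$. Now combine Lemmas \ref{reduction} and \ref{amgm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
Constants may now depend on $\alpha$, $\lambda$ and the law of $Z$, but not on $N$, $n$ or $T$. Assumption \ref{decay} implies
\begin{equation}\label{basic}
\begin{split}
|v(t)-tf(0)|&\le2\sum_{j\ge1}\min\{j,t\}|r(j)|\le Ct^{\chi+2},\\
|f(\omega)-f(0)|&\le2\sum_{j\ge1}(1-\cos j\omega)|r(j)|\le C|\omega|^{-\chi-1}.
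\end{split}
\end{equation}
It also implies
\begin{equation}\label{covariance}
\cov(S_\tau,Z_{-k})=\sum_{j=1}^{\tau}r(j+k)\le-ck^{\chi+1},\qquad T_0\le k<\tau .
\end{equation}
We use repeatedly that $g(n,t)$ is the supremum of $|\cov(S_t,W)|/\|W\|$ over non-zero linear combinations $W$ of $Z_0,\dots,Z_{1-n}$.

\emph{Part (i).} Here $f(0)=0$, so $g(n,t)^2\le v(t)\le Ct^{\chi+2}$. For $W=\sum_{k=T_0}^{\tau-1}Z_{-k}$ and large $\tau$, we have $\|W\|^2\le C\tau^{\chi+2}$ and $|\cov(S_\tau,W)|\ge c\tau^{\chi+2}$. Hence $G(N+\tau,\tau)^2\ge g(\tau,\tau)^2\ge c\tau^{\chi+2}$, and Lemma \ref{reduction} applies.

\emph{Part (ii), lower bound.} Take $W=\sum_{k=T_0}^{\tau-1}k^{\chi+1}Z_{-k}$. Then $\|W\|^2\le\psi(\tau)\max f$, and \eqref{covariance} gives $|\cov(S_\tau,W)|\ge c\psi(\tau)$ for large $\tau$. Therefore
$$
G(N+\tau,\tau)^2\ge c\psi(\tau)\ge c\psi(T).
$$
Also, $V(\tau)\ge c\tau$ by \eqref{basic}. Lemmas \ref{lower} and \ref{smooth} then give
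$$
G(N+\tau,\tau)^2\ge c\min\{\tau,I(N+\tau-1)\}.
$$
For large $T$ we have $\tau-1\ge\lfloor T/4\rfloor$. Average the two bounds and use Lemma \ref{reduction}.

\emph{Part (ii), upper bound.} Since $g(n,t)^2\le v(t)\le CT$ for $t\le T$, Lemma \ref{reduction} reduces the claim to
\begin{equation}\label{goal}
G(n,T)^2\le C\big(\psi(T)+I(n)\big),\qquad n,T\ge1 .
\end{equation}
By monotone convergence we may take $n$ finite. The idea is to fill in those dips of $f$ that $n$ observations cannot resolve, and then to use the formula for an infinite past.

Let $f_n$ be the spectral density of the Yule--Walker autoregression of order $n$, also called the Bernstein--Szeg\H{o} approximation \cite[Section 1.7]{simon}. It is positive and even, and
\begin{equation}\label{bs}
\int e^{ik\omega}f_n\,dm=r(k)\quad(|k|\le n),\qquad\int\log f_n\,dm=\log\sigma_n^2 .
\end{equation}
Fix $\omega_0\in(0,\pi)$ such that $f(0)/2\le f\le2f(0)$ on $[-\omega_0,\omega_0]$. On an extension of the probability space, let $Z'$ be a centred stationary Gaussian process, independent of $Z$, with spectral density $f_n1_{\{|\omega|>\omega_0\}}$. Then $\tilde Z:=Z+Z'$ has density $\tilde f=f+f_n1_{\{|\omega|>\omega_0\}}$. Primes and tildes will mark objects built from $Z'$ and $\tilde Z$.

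Let $W$ be a linear combination of $Z_0,\dots,Z_{1-n}$, and form $W'$ and $\tilde W$ with the same coefficients. By \eqref{bs}, $\|W'\|\le\|W\|$, so $\|\tilde W\|\le\sqrt2\|W\|$. Moreover, $\|S_t'\|^2\le r(0)/\sin^2(\omega_0/2)$ for all $t$. From
$$
\cov(S_t,W)=\cov(\tilde S_t,\tilde W)-\cov(S_t',W')
$$
we get $G(n,T)\le\sqrt2\,\tilde G(\infty,T)+C$. Lemma \ref{amgm} now yields
\begin{equation}\label{compare}
G(n,T)^2\le C\big(1+T\tilde\Delta(T)\big).
\end{equation}

Let $\Psi(x):=x-f(0)-f(0)\log(x/f(0))\ge0$. Apply $e^y\ge1+y$ with $y=\int P_T\log(\tilde f/f(0))\,dm$ to obtain
$$
T\tilde\Delta(T)\le T\int P_T\Psi(\tilde f)\,dm\le C\int\frac{\Psi(\tilde f(\omega))}{T^{-2}+\omega^2}\,dm .
$$
On $[-\omega_0,\omega_0]$ we have $\tilde f=f$, and $\Psi(f)\le C(f-f(0))^2\le C|\omega|^{-2\chi-2}$ by \eqref{basic}. This interval contributes at most
$$
C\Big(T^{2\chi+3}+\int_{1/T}^{\pi}\omega^{-2\chi-4}\,d\omega\Big)\le C\psi(T).
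$$
Outside it the denominator is at least $\omega_0^2$, and $\Psi(\tilde f)\le\tilde f+C+f(0)\log^-f_n$, where $\log^-x=\max\{-\log x,0\}$. By \eqref{bs}, $\int\tilde f\,dm\le2r(0)$ and
$$
\int\log^-f_n\,dm\le\int(f_n-\log f_n)\,dm=r(0)-\log r(0)+I(n).
$$
So the remaining frequencies contribute at most $C(1+I(n))$. As $\psi(T)\ge1$, \eqref{compare} implies \eqref{goal}.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{example}]
The function $|1-e^{i\omega}|^{-\chi-1}$ is the spectral density of fractionally integrated noise with parameter $(\chi+1)/2\in(-1/2,0)$. Its Fourier coefficients are asymptotic to $-ct^{\chi}$, see \cite[Section 13.2]{brockwell}. The exponential factor in $f$ is infinitely differentiable on the circle. Its Fourier coefficients therefore decay faster than any power, and their sum is $e^{-1}$. Convolving, we get $r(t)\sim-ce^{-1}t^{\chi}$. So Assumption \ref{decay} holds, and $f(0)=e^{-1}>0$.

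To estimate $I(n)$, recall that $\sigma_n^2$ is the minimum of $\int|p(e^{i\omega})|^2f\,dm$ over polynomials $p$ of degree at most $n$ with $p(0)=1$. For such $p$ we have $|p|^2\le(n+1)\int|p|^2\,dm$ on the circle. Hence the arc of $m$-measure $1/(2n+2)$ centred at $\pi$ carries at most half of $\int|p|^2\,dm$. Off this arc, $f\ge\eta:=e^{-2n-2}$. By Jensen's inequality and $\int\log|p|\,dm\ge0$,
$$
3\int|p|^2f\,dm\ge\int|p|^2(f+\eta)\,dm\ge\exp\Big(-\int\min\Big\{2n+2,\frac1{|\cos(\omega/2)|}\Big\}\,dm\Big).
$$
Thus $I(n)\le C\log n$ for $n\ge2$.

For the converse, let $d_k:=4^{-k}\binom{2k}{k}$, so that $d_k\le1$ and $d_k\asymp k^{-1/2}$. We have
$$
\sum_{k\ge0}d_k\sin^{2k}(\omega/2)=\frac1{|\cos(\omega/2)|},\qquad\int\sin^{2k}(\omega/2)\,dm=d_k .
$$
Let $\Sigma_M$ be the sum of the first $M$ terms of this series, and put $Q:=(1+\Sigma_M/M)^M$. This is a positive even trigonometric polynomial of degree at most $M^2$. Since $Q\le e^{\Sigma_M}$, we have $Qf\le3$. Since $0\le\Sigma_M\le M$, we have $\log Q\ge\Sigma_M\log2$, and so
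$$
\int\log Q\,dm\ge\log2\sum_{k<M}d_k^2\ge c\log M .
$$
By the Fej\'er--Riesz theorem, $Q=|p|^2\exp\int\log Q\,dm$ for a polynomial $p$ of degree at most $M^2$ with $p(0)=1$. Therefore $\sigma^2_{M^2}\le3M^{-c}$. As $I$ is non-decreasing, $I(n)\ge c\log n$ for large $n$. The formula for $u_N(T)$ now follows from Theorem \ref{negative}(ii).
\end{proof}

\end{document}
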